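# The Price of Pairwise Safety Certificates: Sharp Speed Exponents for Planar Robot Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Reactive collision avoidance certifies robots two at a time and then combines the certificates. For one pair of disks, the affine certificates of acceleration obstacles (AO) identify the least acceleration that prevents a collision. This paper studies how much more a team may need in the worst case.

We consider $N$ cooperating planar double integrators with required separation $R$, initial speeds at most $V$, and no other obstacles. Suppose that each pair alone can avoid collision with acceleration $a$, and let $\Lambda=V^2/(aR)$. For three robots, the worst-case requirement is $\Theta(a\Lambda^{1/5})$ as $\Lambda\to\infty$. Hence no fixed reserve of acceleration makes pairwise certification sound at all speeds. For any $N$, acceleration $O(a(N+N^{4/3}\Lambda^{1/3}))$ suffices, and no smaller exponent of $\Lambda$ holds for all $N$. With constant inputs, as assumed by AO methods, the exponent is exactly $1/3$ for every fixed $N\ge3$.

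Checking all proper subteams does not remove the dependence on speed, and approximating the required acceleration within a factor $2^N$ is NP-hard. A clearance margin does remove the dependence. If each pair can keep distance $(1+\eta)R$ with acceleration $a$, where $0<\eta\le1$, then $O(N^6a/\eta)$ suffices, and the order in $\eta$ is optimal.

## I. Introduction

A robot with bounded acceleration must react before a collision becomes inevitable. In a team, the states at which this happens form a set in a high-dimensional space. Real-time methods avoid computing that set by constructing one constraint for each pair of robots.

Gao et al. [1] recently gave a geometric treatment of these pairwise constraints. Their Geometric Acceleration Obstacles (GAO) provide half-planes that exclude every colliding constant acceleration and are tight for one pair. The half-planes of different pairs may be incompatible, and the controller then softens them. This leaves open what pairwise certification guarantees for the team.

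A natural remedy is to certify each pair with only a fraction of the available acceleration and to keep the rest for conflicts. For braking barriers, Wu et al. [2] show that this fraction must decrease as the team grows. Their examples leave open whether some positive fraction works for each team size.

We show that no such fraction exists, even for three robots. Three fast robots on nearly parallel courses can pass in a cyclic order: the first above the second, the second above the third, and the third above the first. Each conflict needs only a small lateral correction, but the three corrections cancel around the cycle. The team must shift much farther along its direction of travel, reverse its correction quickly, or change a passing side.

We quantify this effect for cooperating equal disks in the open plane, with accelerations bounded in Euclidean norm. Let $a$ be an acceleration sufficient for each pair, $V$ a bound on the initial speeds, and $R$ the required separation. Put $\Lambda=V^2/(aR)$. All lower bounds below concern worst-case states, and the speed exponents refer to fixed $N$ and large $\Lambda$. The contributions are:

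1. **Sharp speed exponents.** Three robots require acceleration of order $a\Lambda^{1/5}$ (Theorems 2 and 4). For $N\ge4$, the exponent lies between $(N-3)/(3N-7)$ and $1/3$ (Theorems 1 and 6). Thus $1/3$ is the best exponent valid for all team sizes.

2. **The cost of constant inputs.** With constant accelerations, the exponent is $1/3$ for every $N\ge3$. For three robots, this entire factor can be lost relative to time-varying inputs (Theorem 5).

3. **Limits of stronger tests.** Certifying every proper subteam still loses a factor of order at least $\Lambda^{1/5}$ (Theorem 4). Unless P = NP, no polynomial-time method approximates the required acceleration within a factor $2^N$ at unrestricted speeds (Theorem 7).

4. **A speed-independent guarantee.** If pairs are certified at distance $(1+\eta)R$, the loss is $O(N^6/\eta)$ at every speed. The order $1/\eta$ is optimal (Theorem 3 and Remark 1).

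Section II discusses earlier work, and Section III defines the problem. Section IV constructs team maneuvers. Section V proves the lower bounds, and Section VI draws consequences for control. Section VII concludes. Appendix A contains the hardness reduction.

## II. Related Work

### A. Geometric Collision Avoidance

Velocity obstacles [3] and reciprocal avoidance [4] describe pairwise conflicts in velocity space. Gonon et al. [5] represent the AO as a union of disks, and Stern and Shiller [6] derive its grazing curves. Gao et al. [1] validate these curves and prove safety by projecting the relative trajectory onto a fixed normal. We use the disk representation in Lemma 2 and the projection argument throughout.

### B. Conflicts Between Pairwise Constraints

Fraichard and Asama [7] formalize inevitable collision states. Wang et al. [8] construct pairwise braking barriers and address possible infeasibility with a more conservative certificate. In reachability analysis, the gap between pairwise and joint safety is called a leaky corner. Choi et al. [9] exhibit this gap and describe its efficient identification as open.

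The closest result is due to Wu et al. [2, Proposition 7 and Appendix A.8]. For box-bounded inputs, they construct three robots with positive braking barriers and an inevitable collision. If the barriers use only a fraction $\rho$ of the acceleration, their construction uses a chain of more than $1+1/\rho$ robots. In our model, three robots defeat every $\rho>0$ when pairs may swerve as well as brake. We also prove upper bounds.

### C. Passing Orders, Frameworks, and Complexity

Hu et al. [10] classify multi-aircraft maneuvers by their braid types. Our lower bounds measure the acceleration needed to retain or change a type. They use the classical duality between motions and stresses of frameworks [11], applied to a framework whose vertices are velocities. The amplifying element is the toggle mechanism of machine design.

Planning among moving obstacles is known to be hard [12]. Theorem 7 concerns approximation when all bodies cooperate and no goals are prescribed.

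## III. Problem Formulation

### A. Collision Model

Robot $i\in\{1,\dots,N\}$ obeys $\ddot p_i=u_i$ in $\mathbb R^2$, with measurable input $u_i$. A state $x$ specifies initial positions $p_i$ and velocities $v_i$. For quantities attached to robots, a double subscript denotes a difference, as in $p_{ij}=p_i-p_j$.

A motion is *safe* if $\|p_{ij}(t)\|\ge R$ for all $i\ne j$ and $t\ge0$. Contact is allowed. We write
$$p_i(t)=r_i(t)+\delta_i(t),\qquad r_i(t)=p_i+v_it,$$
where $r_i$ is the *coasting motion*. The *deviation* $\delta_i$ satisfies $\delta_i(0)=\dot\delta_i(0)=0$ and $\ddot\delta_i=u_i$.

**Definition 1 (Required Acceleration).** Let $\alpha(x)$ be the infimum of the numbers $A$ for which a safe motion with $\|u_i\|\le A$ exists. Define $\alpha_c(x)$ in the same way using constant inputs. Let $\alpha_k(x)$ be the largest value of $\alpha$ over subteams of $k$ robots, with the other robots removed.

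Thus $\alpha_2\le\dots\le\alpha_N=\alpha\le\alpha_c$. A collision is inevitable whenever the actuator limit is below $\alpha$.

**Definition 2 (Price of Pairwise Certification).** For $a,V>0$ and $\Lambda=V^2/(aR)$, let
$$P_N(\Lambda)=\sup\{\alpha(x)/a:\ \alpha_2(x)\le a,\ \|v_i\|\le V\text{ for all }i\}.$$
Define $P_N^c(\Lambda)$ with $\alpha_c$ in place of $\alpha$.

Rescaling length and time shows that these quantities depend on $a$, $V$, and $R$ only through $\Lambda$.

### B. Pairwise Certificates

The following elementary fact identifies $\alpha_2$ with the threshold of the projection certificates in [1]. We include it for completeness and do not claim it as new.

**Lemma 1 (Exact Pairwise Certificate).** A pair with relative state $(p,v)$ has $\alpha\le a$ if and only if some unit vector $n$ satisfies
$$n\cdot(p+vt)+at^2\ge R\qquad(t\ge0).\tag{1}$$
In that case, every constant relative acceleration $w$ with $n\cdot w\ge2a$ is safe.

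*Proof.* Under (1), projection onto $n$ proves the last assertion. The inputs $\pm an$ then give $\alpha\le a$.

Conversely, $\alpha\le a$ implies $f(t):=\|p+vt\|+at^2\ge R$ for all $t\ge0$. Let $t_*$ minimize the convex function $f$ on $[0,\infty)$. The optimality condition gives a vector $n$ with
$$\|n\|\le1,\qquad n\cdot(p+vt_*)=\|p+vt_*\|,\qquad (n\cdot v+2at_*)(t-t_*)\ge0\quad(t\ge0).$$
If $p+vt_*\ne0$, then $\|n\|=1$. Otherwise, add a vector orthogonal to $v$ to make $\|n\|=1$. In both cases, the left side of (1) is minimized at $t_*$, where it equals $f(t_*)\ge R$. ∎

## IV. Team Maneuvers from Pairwise Certificates

We treat nearby and distant pairs differently. Dilating a cluster satisfies all its internal certificates at once. A common acceleration for each cluster then resolves the later encounters between clusters.

### A. Cluster Construction

**Lemma 2 (Late Collisions).** For any $p,v$ and $T>0$, the set
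$$O_T=\{w:\ \|p+vt+\tfrac12wt^2\|<R\text{ for some }t\ge T\}$$
occupies at most a fraction $40R/(WT^2)$ of any disk of radius $W$.

*Proof.* Put $r=2R/T^2$. We may assume $r\le W$. The set $O_T$ lies within distance $r$ of the curve $s\mapsto-2vs-2ps^2$. This curve splits into at most three arcs on which both coordinates are monotone.

Only the part of each arc inside the square of side $4W$ concentric with the disk is relevant. That part is connected and has length at most $8W$. Its $r$-neighborhood therefore has area at most $16rW+\pi r^2\le20rW$. The fraction is at most $60rW/(\pi W^2)\le40R/(WT^2)$. ∎

For $\ell>0$, join two robots if their initial distance is less than $\ell$. Call the connected components *clusters*.

**Lemma 3 (Cluster Inputs).** Suppose $\alpha_2\le a$, and let $\ell,T>0$. There are constant inputs of norm at most
$$B=2aN\ell/R+40N^2R/T^2\tag{2}$$
that separate each pair within a cluster for all $t\ge0$, and every other pair for all $t\ge T$.

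*Proof.* For each cluster $C$, let $o_C$ be the position of one member. Choose independent vectors $w_C$ uniformly from the disk of radius $W=40N^2R/T^2$ about the origin. Set
$$u_i=\frac{2a}{R}(p_i-o_C)+w_C\qquad(i\in C).$$
Since $\|p_i-o_C\|\le N\ell$, these inputs satisfy the bound.

Consider a pair within a cluster, with normal $n$ from Lemma 1. At $t=0$, (1) gives $n\cdot p_{ij}\ge R$. Hence $n\cdot u_{ij}\ge2a$, and the pair is safe.

For a pair in different clusters, condition on one of the two random vectors. Then $u_{ij}$ is uniform on a disk of radius $W$. By Lemma 2, the pair collides at some $t\ge T$ with probability at most $N^{-2}$. Thus all requirements hold with probability greater than $1/2$. ∎

### B. Arbitrary Teams

**Theorem 1 (Team Safety Certificate).** There is an absolute constant $C$ such that, for all $N\ge2$ and $\Lambda>0$,
$$P_N(\Lambda)\le C\big(N+N^{4/3}\Lambda^{1/3}\big),\qquad P_N^c(\Lambda)\le C\big(N^3+N^{4/3}\Lambda^{1/3}\big).$$
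The first bound is achieved by a motion whose speeds never exceed $V$ and tend to zero.

*Proof.* Normalize $R=1$, so that $V^2=a\Lambda$. Take any $\ell\ge\max\{2,(N\Lambda)^{1/3}\}$ and apply Lemma 3 with $T^2=N/(64a\ell)$. Then
$$B=2562\,aN\ell,\qquad VT\le\ell/8,\qquad BT^2\le41N^2.$$
It remains to consider different clusters at times $t\le T$. Their members are separated by at least
$$\ell-2Vt-Bt^2\ge3\ell/4-Bt^2,$$
which is at least $1$ whenever $Bt^2\le\ell/4$.

For constant inputs, choose $\ell=\max\{164N^2,(N\Lambda)^{1/3}\}$. Then $BT^2\le\ell/4$, which proves the second bound.

For the first bound, choose $\ell=\max\{2,(N\Lambda)^{1/3}\}$. If $t\le\min\{T,V/B\}$, then $Bt^2\le VT\le\ell/8$. The constant-input motion is therefore safe on $[0,V/B]$. Let every robot follow its path with the common time parameter
$$s(t)=\frac VB\big(1-e^{-Bt/V}\big).$$
This preserves the initial state and gives a motion that is safe forever. Since $V+Bs=V(2-\dot s)$ and $|\ddot s|=B\dot s/V$, its speeds are at most $V(2-\dot s)\dot s\le V$ and tend to zero. Its accelerations are at most
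$$B\dot s^2+(V+Bs)|\ddot s|=2B\dot s\le2B.\qquad∎$$

### C. Three Robots

Three robots can do better. Either they come close together, so that dilation is cheap, or their encounters are separated in time.

**Theorem 2 (Three-Robot Certificate).** For all $\Lambda>0$,
$$P_3(\Lambda)\le164\max\{100,\Lambda^{1/5}\}.$$

*Proof.* Normalize $a=R=1$. Put $K=\max\{100,\Lambda^{1/5}\}$ and $T=K^{-1/2}$, so that $V\le K^{5/2}$.

Let $e$ range over the ordered pairs $12,23,31$. Their coasting motions satisfy $\sum_e r_e=0$. Any relative deviations with $\sum_e\delta_e=0$ can be realized with accelerations at most $\max_e\|\ddot\delta_e\|$, by letting one robot coast.

Let $n_e$ be the normals from Lemma 1. Pair $e$ is separated at any time at which
$$n_e\cdot\delta_e(t)\ge t^2.\tag{3}$$

*Case 1: all three coasting distances are at most $4K$ at some $t_0\in[0,T]$.* Use the constant relative accelerations $w_e=4r_e(t_0)$. They sum to zero and have norm at most $16K$. By (1), $n_e\cdot w_e\ge4(1-T^2)\ge2$.

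*Case 2: some pair $f$ has $\|r_f\|>K$ throughout $[0,T]$.* Call the other pairs $e$ and $e'$. Set $w_{e'}=2n_{e'}$, and let $w_e$ range over the disk of radius $80K$ centered at $(80K+2)n_e$. Both pairs are then safe.

The vector $w_f=-w_e-w_{e'}$ also ranges over a disk of radius $80K$. By Lemma 2, some choice separates pair $f$ for $t\ge T$. All three accelerations have norm at most $164K$. On $[0,T]$, the deviation of pair $f$ is therefore at most $82\le K-1$, so that pair is separated there too.

*Case 3: neither case holds.* Each interval $I_e=\{t\ge0:\|r_e(t)\|\le K\}$ meets $[0,T]$. At a time in $I_e\cap[0,T]$, the triangle inequality shows that both other distances exceed $3K$. The sets $I_e\cap[0,T]$ are consequently separated by at least $2K/(2V)\ge T/K$.

Relabel the pairs $1,2,3$ in temporal order. Put $t_2=\max I_2$ and $t_3=\min I_3$, so that $t_2+T/K\le t_3\le T$. Consider the relative deviations
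$$\delta_1=t^2n_1,\qquad\delta_2=t^2(n_2-3\phi n_3),\qquad\delta_3=t^2(3\phi n_3-n_1-n_2).$$
If $n_2\cdot n_3<0$, then $\phi\equiv1$ satisfies (3) for all pairs and all times, with accelerations at most $10$.

Otherwise, use $\phi(t)=K(t-t_2)/T$ on $[0,T]$. We have $\phi\le0$ on $I_2$ and $\phi\ge1$ on $[t_3,T]$. Thus (3) holds on each $I_e\cap[0,T]$. Differentiation gives
$$\|\delta_e\|\le4,\qquad\|\dot\delta_e\|\le10\sqrt K,\qquad\|\ddot\delta_e\|\le19K\qquad(0\le t\le T).$$
Outside $I_e$, the distance is at least $K-4$. The motion is therefore safe up to time $T$.

To continue it, put $\mu=-n_3\cdot\dot r_3$. Evaluating (1) at $t_3+\sqrt K\le2\sqrt K$ gives $1\le K-\mu\sqrt K+4K$, so $\mu\le5\sqrt K$. From $T$ until $T'=\max\{T,\mu/2\}$, use
$$\ddot\delta_1=0,\qquad\ddot\delta_2=-2n_3,\qquad\ddot\delta_3=2n_3,$$
and then coast. Since $n_3\cdot\delta_3(T)\ge T^2$ and $n_3\cdot\dot\delta_3(T)\ge2T$, pair 3 satisfies (3) until $T'$. Its velocity along $n_3$ is then nonnegative, so it remains separated.

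For $e=1,2$, the convex function $\|r_e\|$ rises from at most $K$ to more than $3K$ by time $t_3\le T$. Its slope afterward is at least $2K^{3/2}$. Meanwhile, $\|\dot\delta_e\|\le15\sqrt K$ at all times. For $t\ge T$, the distance is at least
$$3K-4+(2K^{3/2}-15\sqrt K)(t-T)\ge1.\qquad∎$$

### D. Clearance Margins

A margin lets the team wait for a moment at which no fast encounter is imminent.

**Theorem 3 (Speed-Independent Certificate).** Let $0<\eta\le1$. Suppose that each pair alone can keep distance at least $(1+\eta)R$ for all $t\ge0$ with acceleration $a$. Then, for arbitrary initial speeds,
$$\alpha\le2560\,N^6a/\eta.$$

*Proof.* Normalize $R=1$ and put $T_0=\sqrt{\eta/(2a)}$. Lemma 1 gives each pair a normal with $n\cdot r_{ij}(t)\ge1+\eta-at^2$. Coasting is therefore safe until $T_0$. Moreover, for $0\le t_0\le T_0$ and $s\ge0$,
$$n\cdot r_{ij}(t_0+s)+2as^2\ge1+\eta-2at_0^2\ge1.$$
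Hence the state at $t_0$ has $\alpha_2\le2a$.

Let $\tau=T_0/N^2$. For each pair, the times at which $\|r_{ij}(t)\|<\tau\|v_{ij}\|$ form a set of length at most $2\tau$. These sets cannot cover $[0,T_0]$. Coast until a time $t_0\in[0,T_0]$ outside all of them.

Now apply Lemma 3 with pairwise acceleration $2a$, $\ell=320N^2$, and $T=\tau/4$. Equation (2) gives $B\le2560N^6a/\eta$ and $BT^2\le\ell/4$. Two robots in different clusters start at some distance $d\ge\ell$, with relative speed at most $d/\tau$. During the next $T$ time units, their distance is at least $d-d/4-\ell/4\ge1$. Lemma 3 covers all other pairs and times. ∎

## V. Grazing Configurations and Lower Bounds

We construct coasting motions in which selected pairs pass at distance exactly $1$, and then require separation $1+\varepsilon$. Each pair needs acceleration $O(\varepsilon)$. A near balance of the contact normals forces the team to use much more.

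In this section, $N$ is fixed. Constants in $O(\cdot)$, $\Theta(\cdot)$, and $\asymp$, as well as $c_N>0$, may depend on $N$.

### A. Grazing Systems

**Definition 3 (Grazing System).** Let $M\ge1$, $\lambda\ge12M$, and $0<\varepsilon\le1/(384N)$. A grazing system consists of a graph on the robots and coasting motions
$$r_i(t)=q_i+\lambda(t-1)z_i,\qquad\|z_i\|\le M,\quad\|z_{ij}\|\ge1/M,$$
with the following properties:

- Every pair has its closest approach at a time $t_{ij}\in[1/2,3/2]$.
- The closest distance is $1$ for each edge and at least $3$ for every other pair.

We set $R=1+\varepsilon$ and $V=M\lambda$.

For an edge, $n_{ij}=r_{ij}(t_{ij})$ is a unit vector orthogonal to $z_{ij}$. Thus $n_{ij}\cdot r_{ij}(t)=1$ for all $t$. For every pair,
$$t_{ij}-1=-\frac{q_{ij}\cdot z_{ij}}{\lambda\|z_{ij}\|^2}.\tag{4}$$

**Lemma 4 (Local Corrections).** Suppose that deviations on $[0,2]$ satisfy $\|\ddot\delta_i\|\le1/4$ and, for each edge,
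$$n_{ij}\cdot\delta_{ij}(t)\ge3\varepsilon\qquad\text{whenever }|t-t_{ij}|\le3M/\lambda.\tag{5}$$
Then coasting after time $2$ keeps all distances at least $1+3\varepsilon$ for all $t\ge0$. In particular, any subteam that induces a forest can keep this distance with acceleration $96N\varepsilon$.

*Proof.* On $[0,2]$ we have $\|\delta_{ij}\|\le1$ and $\|\dot\delta_{ij}\|\le1$. A coasting distance is below $3$ only for an edge, and only within the window in (5). There, projection onto $n_{ij}$ gives the claim. For $t\ge2$, every distance is at least $12(t-3/2)-(t-1)\ge5$.

For a forest, choose vectors $y_i$ successively from the roots so that $n_{ij}\cdot y_{ij}=48\varepsilon$ on edges and $\|y_i\|\le48N\varepsilon$. All windows lie in $[1/4,7/4]$, so $\delta_i=t^2y_i$ satisfies (5). ∎

Given weights $\omega_{ij}\ge0$ on the edges, define
$$\Omega=\sum_{\text{edges}}\omega_{ij},\qquad F=\sum_i\Big\|\sum_j\omega_{ij}n_{ij}\Big\|,\qquad S=\sum_{\text{edges}}\omega_{ij}\Big(|t_{ij}-1|+\frac M\lambda\Big).$$
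Here $F$ measures the imbalance of the normals, and $S$ measures the spread of the encounter times.

**Lemma 5 (Normal Balance).** For any such weights with $\Omega>0$,
$$\alpha\ge\min\Big\{\frac14,\frac{\varepsilon\Omega}{F+4S}\Big\},\qquad\alpha_c\ge\min\Big\{\frac14,\frac{\varepsilon\Omega}{2F}\Big\}.$$

*Proof.* Consider a safe motion with accelerations at most $A\le1/4$. On $[0,2]$, both $\|\delta_{ij}\|$ and $\|\dot\delta_{ij}\|$ are at most $4A\le1$.

For an edge, the intermediate value theorem gives a time $t'$ with $|t'-t_{ij}|\le M/\lambda$ at which $p_{ij}(t')\cdot z_{ij}=0$. Since the motion is planar, the distance at that time is $1+n_{ij}\cdot\delta_{ij}(t')$. Safety gives
$$n_{ij}\cdot\delta_{ij}(t')\ge\varepsilon.\tag{6}$$
Consequently, $n_{ij}\cdot\delta_{ij}(1)\ge\varepsilon-4A|t'-1|$. Summing with the weights and using $n_{ji}=-n_{ij}$ yields
$$\varepsilon\Omega-4AS\le\sum_i\delta_i(1)\cdot\sum_j\omega_{ij}n_{ij}\le AF.$$
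For constant inputs, (6) and $t'\le2$ give $n_{ij}\cdot u_{ij}\ge\varepsilon/2$. The same summation yields $\varepsilon\Omega/2\le AF$. ∎

### B. Cyclic Configurations

Let $N\ge3$, and let the graph be the cycle $1,2,\dots,N,1$. For small $\theta>0$, put
$$z_i=(i,\theta i^2),\qquad q_i=(\xi_i/\theta,\zeta_i).$$
The unit vector $\nu_{ij}=(-\theta(i+j),1)/\kappa_{ij}$, where $\kappa_{ij}=\sqrt{1+\theta^2(i+j)^2}$, is orthogonal to $z_{ij}$. The signed miss distance is $\nu_{ij}\cdot q_{ij}=L_{ij}/\kappa_{ij}$, where
$$L_{ij}=\zeta_i-\zeta_j-(i+j)(\xi_i-\xi_j).$$

The linear forms $L_{ij}$ belonging to the cycle and any one chord are independent. Indeed, the support of a dependence would have a vertex $i$ of degree one or two. At that vertex, the coefficient vectors $\pm(-(i+j),1)$ of $(\xi_i,\zeta_i)$ are independent.

We can therefore solve $L_{i,i+1}=1$ around the cycle, where $N+1$ denotes robot $1$. The homogeneous cycle equations also have a solution on which no chord form vanishes. Adding a large multiple of it makes $|L_{ij}|\ge4$ for every chord. Finally, a correction of size $O(\theta^2)$ gives $L_{i,i+1}=\kappa_{i,i+1}$.

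For small $\theta$, the miss distances now satisfy Definition 3. The oriented normals are $n_{i,i+1}=(0,1)+O(\theta)$. With unit weights and $M=2N$, we obtain
$$\Omega=N,\qquad F=O(\theta),\qquad |t_{ij}-1|=O\big(1/(\theta\lambda)\big).\tag{7}$$

**Theorem 4 (Cyclic Obstruction).** For every $N\ge3$ and every sufficiently large $\Lambda$, some state with speeds at most $V$ satisfies
$$\alpha_{N-1}\le a,\qquad\alpha\ge c_N\,a\Lambda^{1/5}.$$
In particular, $P_3(\Lambda)=\Theta(\Lambda^{1/5})$ as $\Lambda\to\infty$.

*Proof.* Take $\lambda=\theta^{-2}$, $\varepsilon=\theta$, and $a=96N\varepsilon$. By (7), this is a grazing system for small $\theta$, and $F+4S=O(\theta)$. Lemma 5 gives $\alpha\ge c_N$. Every proper subteam induces a forest, so Lemma 4 gives $\alpha_{N-1}\le a$.

Now $a\asymp\theta$ and $\Lambda\asymp\lambda^2/\varepsilon=\theta^{-5}$, which proves the bound. Since $\Lambda$ depends continuously on $\theta$, it takes all sufficiently large values. Theorem 2 supplies the matching bound for $N=3$. ∎

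*Remark 1 (Tightness in the margin).* In this example, each pair can keep distance $1+3\varepsilon\ge(1+\varepsilon)R$ with acceleration $a$, while $\alpha\ge c_Na/\varepsilon$. Taking $\eta=\varepsilon$ shows that the order $1/\eta$ in Theorem 3 is optimal as $\eta\to0$, for each $N\ge3$.

Constant inputs cannot exploit the time between encounters, so the same cycle obstructs them at a lower speed.

**Theorem 5 (Price of Constant Inputs).** For every fixed $N\ge3$, $P_N^c(\Lambda)=\Theta(\Lambda^{1/3})$ as $\Lambda\to\infty$. For $N=3$, the lower bound is attained by states that satisfy $\alpha\le a$.

*Proof.* Take $\varepsilon=\theta$ and $\lambda=C_0/\theta$, with $C_0$ large enough that (7) places every $t_{ij}$ in $[1/2,3/2]$. Lemmas 4 and 5 give $\alpha_2=O(\theta)$ and $\alpha_c\ge c_N$. With $a\asymp\theta$, we have $\Lambda\asymp\theta^{-3}$. Together with Theorem 1, this proves the first assertion.

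For $N=3$, adding the cycle equations gives $\xi_1-2\xi_2+\xi_3=3+O(\theta^2)$. The three slopes $(\xi_i-\xi_j)/(i-j)$ therefore have distinct limits as $\theta\to0$. By (4),
$$t_{ij}=1-\frac{\xi_i-\xi_j}{C_0(i-j)}+o(1),$$
so the encounter times also have distinct limits.

Choose fixed smooth functions $\psi_i$ with disjoint supports in $(0,2)$, such that $\psi_i=1$ near the limit of $t_{i,i+1}$. For small $\theta$, the deviations $\delta_i=3\varepsilon\psi_i\,n_{i,i+1}$ satisfy (5). Hence $\alpha=O(\theta)$, and we may choose $a\asymp\theta$ with $\alpha\le a$. ∎

*Remark 2.* Constant inputs that simultaneously satisfy all the certificates of [1] are safe for all time. They are therefore subject to the lower bound of Theorem 5, however the anchors and passing sides are selected.

### C. Cascaded Configurations

Larger teams can amplify a correction repeatedly. Let $J$ denote rotation through $\pi/2$, write $q_i=Jb_i$, and put $d_{ij}=z_{ij}/\|z_{ij}\|$. Then
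$$r_{ij}(t_{ij})=(d_{ij}\cdot b_{ij})\,Jd_{ij}.\tag{8}$$
The scalar $d_{ij}\cdot b_{ij}$ is the first-order elongation of the bar $z_iz_j$ under the displacements $b_i$. Two nearly collinear bars form a toggle, in which a small elongation requires a large transverse displacement. We connect such toggles in series.

**Theorem 6 (Cascaded Obstruction).** For every $N\ge4$ and every sufficiently large $\Lambda$,
$$P_N(\Lambda)\ge c_N\,\Lambda^{(N-3)/(3N-7)}.$$
Hence no exponent below $1/3$ is valid in Theorem 1 for all $N$, whatever dependence on $N$ is allowed in the constant.

*Proof.* Put $k=N-3$ and index the robots by $-2,-1,0,1,\dots,k$.

*Velocities.* Let $z_{-2},z_{-1},z_0$ be the vertices of a fixed nondegenerate triangle. Set $g(j)=-1$ for odd $j$ and $g(j)=-2$ for even $j$. For $1\le j\le k$, define
$$z_j=\tfrac12(z_{j-1}+z_{g(j)})+\tfrac\theta2J(z_{j-1}-z_{g(j)}).$$
The graph consists of the initial triangle and the edges $\{j,j-1\}$ and $\{j,g(j)\}$. With $e_j=d_{j-1,g(j)}$, $e_j^\perp=Je_j$, and $\kappa=\sqrt{1+\theta^2}$, we have
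$$d_{j,j-1}=\frac{-e_j+\theta e_j^\perp}{\kappa},\qquad d_{j,g(j)}=\frac{e_j+\theta e_j^\perp}{\kappa}.\tag{9}$$

At $\theta=0$, let $\mathcal L_j$ be the line through $z_{j-1}$, $z_j$, and $z_{g(j)}$. No other vertex of index below $j$ lies on $\mathcal L_j$. To see this, use barycentric coordinates in the initial triangle, and divide the coordinates belonging to $z_{-1}$ and $z_{-2}$ by the one belonging to $z_0$. Successive steps alternately increase one ratio strictly and preserve the other. The line $\mathcal L_j$ is a level line of the preserved ratio, and it misses the other of $z_{-1},z_{-2}$.

In particular, the limiting vertices are distinct and consecutive lines are transverse. For small $\theta$, we can thus fix $M$, and both $|e_{j+1}\cdot e_j^\perp|$ and $|e_j\cdot e_{j+1}^\perp|$ are bounded away from zero.

*Weights.* We choose signed edge weights $f_{ij}=f_{ji}$ and write $\Phi_i=\sum_jf_{ij}d_{ij}$. Give both edges at vertex $k$ the weight $\theta^{k-1}$. By (9), $\Phi_k=O(\theta^k)$.

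For $j=k-1,\dots,1$, impose $\Phi_j=0$. Its two components are
$$\begin{aligned}
f_{j,g(j)}+f_{j,j-1}&=-\kappa\theta^{-1}f_{j+1,j}\,d_{j,j+1}\cdot e_j^\perp,\\
f_{j,g(j)}-f_{j,j-1}&=-\kappa f_{j+1,j}\,d_{j,j+1}\cdot e_j.
\end{aligned}$$
Since $d_{j,j+1}=e_{j+1}+O(\theta)$, transversality gives
$$|f_{j,j-1}|\asymp|f_{j,g(j)}|\asymp\theta^{j-1}.\tag{10}$$

Choose the two triangle weights at vertex $0$ so that $\Phi_0=0$. Choose the third so that $\Phi_{-1}$ is orthogonal to $z_{-1}-z_{-2}$. These weights are $O(1)$.

For any symmetric weights, the total force $\sum_i\Phi_i$ and the total moment $\sum_i(z_i-z_{-2})\times\Phi_i$ vanish. The moment identity gives $\Phi_{-1}=O(\theta^k)$, and the force identity then gives $\Phi_{-2}=O(\theta^k)$.

*Positions.* Let $\sigma_{ij}\in\{\pm1\}$ be the sign of $f_{ij}$, with $+1$ for a zero weight. We solve
$$d_{ij}\cdot b_{ij}=\sigma_{ij}\qquad\text{on every edge}.\tag{11}$$
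The triangle equations have a solution with $b_{-2},b_{-1},b_0=O(1)$. By (9), the two new equations at vertex $j$ determine $b_j$. Their difference and their sum give
$$\begin{aligned}
e_j\cdot b_j&=O(1+\|b_{j-1}\|),\\
2\theta\,e_j^\perp\cdot b_j&=\kappa(\sigma_{j,j-1}+\sigma_{j,g(j)})-e_j\cdot(b_{j-1}-b_{g(j)})+\theta e_j^\perp\cdot(b_{j-1}+b_{g(j)}).
\end{aligned}$$
For $j=1$, we have $e_1\cdot(b_0-b_{-1})=\pm1$. The last right-hand side is then an odd integer plus $O(\theta)$, and so is bounded away from zero. For $j\ge2$, transversality makes $-e_j\cdot b_{j-1}$ its dominant term. By induction,
$$b_j=\beta_je_j^\perp+O(\theta^{1-j}),\qquad|\beta_j|\asymp\theta^{-j}.\tag{12}$$

If $i<j$ and $\{i,j\}$ is not an edge, the limit of $z_i$ lies off $\mathcal L_j$. Hence $|d_{ij}\cdot b_{ij}|\asymp\theta^{-j}$, and this miss distance exceeds $3$ for small $\theta$.

*Acceleration bound.* Take $\lambda=\theta^{-k-1}$ and $\varepsilon=\theta^k$. Equations (4) and (12) give $|t_{ij}-1|=O(\theta)$ for every pair, so we have a grazing system.

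Use the weights $\omega_{ij}=|f_{ij}|$. By (8) and (11), $\sum_j\omega_{ij}n_{ij}=J\Phi_i$. Therefore $F=O(\theta^k)$. Equations (4), (10), and (12) give
$$\Omega\asymp1,\qquad S=O\Big(\lambda^{-1}\sum_{j=1}^k\theta^{j-1}\theta^{-j}\Big)=O(\theta^k).$$
Lemma 5 yields $\alpha\ge c_N$, while Lemma 4 yields $\alpha_2\le a:=96N\theta^k$. Finally, $\Lambda\asymp\lambda^2/\varepsilon=\theta^{-(3k+2)}$, and $\Lambda$ takes all large values. Thus $\alpha/a\ge c_N\Lambda^{k/(3k+2)}$. ∎

## VI. Consequences for Control Synthesis

### A. Usable Fraction of the Actuator Limit

Let $A$ be the actuator limit, and let $D=V^2/A$, which is twice the braking distance. Suppose that a monitor accepts a state when its speeds are at most $V$ and every pair has a certificate (1) with $a=\rho A$. Let $\rho_N$ be the supremum of the fractions $\rho\in(0,1]$ for which every accepted state has $\alpha\le A$.

**Corollary 1 (Usable Acceleration).** There is an absolute constant $c>0$ such that
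$$\rho_N\ge\frac{c}{N+N^2\sqrt{D/R}}.$$
As $D/R\to\infty$ with $N$ fixed,
$$\rho_3=\Theta\big((R/D)^{1/4}\big),\qquad\rho_N=O\Big((R/D)^{\frac12-\frac1{2(N-2)}}\Big)\quad(N\ge4).$$

*Proof.* A fraction $\rho$ is admissible exactly when $\rho P_N(D/(\rho R))\le1$. A price of order $\Lambda^s$ therefore corresponds to a threshold of order $(R/D)^{s/(1-s)}$. Substitute Theorems 1, 2, 4, and 6. ∎

*Remark 3 (Closed-loop use).* Theorem 1 supplies a centralized backup maneuver for a predictive safety filter [13]. Choose $\rho$ from the first bound above, and start in an accepted state. Apply a nominal input only if the next sampling interval is collision-free and ends in an accepted state. Otherwise, execute the backup. In the exact model, the resulting motion is safe for every nominal controller. No progress toward a goal is asserted.

### B. Computational Limits

A test that examines the whole team can improve on the pairwise one. It still cannot be both efficient and nearly exact at all speeds, unless P = NP.

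**Theorem 7 (Hardness of Approximation).** Let $R=1$ and $y=4^{-N}$. There is an absolute constant $C$ such that the following problem is NP-hard: given a rational state of $N$ robots with speeds at most $y^{-7}$, distinguish $\alpha\le Cy$ from $\alpha\ge1/100$. In particular, approximating $\alpha$ within a factor $2^N$ is NP-hard.

With $a=Cy$, this gap has order $\Lambda^{1/15}$. Appendix A gives the proof.

## VII. Conclusion

For cooperating planar disks, exact pairwise certificates can underestimate the acceleration a team needs by a factor that grows with speed. The worst-case exponent of $\Lambda$ is $1/5$ for three robots and tends to $1/3$ as the team grows. For constant inputs, it is $1/3$ from three robots onward. A fixed reserve of acceleration therefore does not suffice at all speeds. For a fixed team size, such a reserve does suffice when it is combined with a clearance margin.

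The lower bounds use nearly degenerate encounters and do not describe typical traffic. The constants and the powers of $N$ have not been optimized. Three questions remain open: (1) the exact exponent for each fixed $N\ge4$ with time-varying inputs; (2) the exponents in three dimensions; and (3) the best exponent attainable in polynomial time.

## Appendix A. Proof of Theorem 7

We reduce from graph 3-colorability, which is NP-complete [14]. Stationary robots encode colors by their displacements, and fast robots impose linear inequalities on those displacements. Constants here are absolute, and $o(\cdot)$ refers to $N\to\infty$. Adding isolated vertices makes $N$ as large as needed.

### A. Construction

Place sites at the points $100j(1,1)$, $j=0,1,\dots$. Use one site for a reference robot $o$ and one for each graph vertex $v$. For each graph edge $vw$, use a further site holding a robot $s'$, with a robot $s$ one unit above it. All these robots start at rest.

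A *link* $(i,j,n,\gamma)$ represents the inequality $n\cdot(\delta_i(1)-\delta_j(1))\ge\gamma$. For each vertex $v$, create the four links
$$(v,o,(1,0),0),\qquad(v,o,(-1,0),-2y),\qquad(v,o,(0,\pm1),0).$$
For each edge $vw$, create the four links
$$(s',v,\tfrac15(\pm3,4),0),\qquad(w,s,\tfrac15(\pm3,4),\tfrac25y^2).$$

Each link is implemented by two further robots $c,d$ of speed $y^{-7}$. This determines $N$, and hence $y$. Number the links $g=1,2,\dots$, and put $\theta=y^3$. For link $g$, let $\varphi=2\arctan(g\theta)$ and
$$\nu_\pm=n\cos\varphi\mp Jn\sin\varphi.$$
Robot $c$ travels in direction $Jn\cos\varphi+n\sin\varphi$ and passes through $p_i-\nu_+$ at time $1+g\theta$. Robot $d$ travels in direction $-Jn\cos\varphi+n\sin\varphi$ along the line through $p_j+\nu_-$. Their velocities have the same nonzero component along $n$. We can therefore time $d$ so that
$$n\cdot(r_c(t)-r_d(t))=1-\gamma\qquad\text{for all }t.$$
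All data are rational and have polynomial bit length.

Call $(i,c)$, $(c,d)$, and $(d,j)$ the *link pairs*. Their closest approaches occur at times
$$1+g\theta+O(Ny^7/\theta)=1+g\theta+o(\theta).\tag{13}$$

Apart from the link pairs and the touching pairs $(s,s')$, all coasting distances are at least $3/2$. For robots at different sites this is clear. The other two cases are as follows.

- *A fast robot and a stationary robot.* Projections of different sites onto any link normal differ by at least $20$. A fast robot that grazes one member of a touching pair passes the other at distance $9/5-o(1)$.
- *Fast robots of different links.* Their paths meet at an angle whose sine is at least $\theta$, and both paths pass within $O(N)$ of the origin. They can come within distance $2$ only when both are within $O(N/\theta)$ of the origin. For link $g$, this happens only at times of the form (13). These time intervals are disjoint for different links.

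### B. A Coloring Gives a Safe Motion

Let $\chi_v\in\{0,1,2\}$ be a proper coloring. Fix a smooth function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=\dot\psi(0)=0$ and $\psi=1$ on $[1/2,\infty)$. Set
$$\delta_o=0,\qquad\delta_v=(\psi\chi_vy,\,0),\qquad\delta_{s'}=\delta_v,\qquad\delta_s=\delta_w-(0,\,\psi^2y^2/2).$$
In each link, set $\delta_c=\delta_i$ and $\delta_d=\delta_j$.

All deviations and accelerations are $O(y)$, so only the touching pairs and link pairs need checking. A touching pair has squared distance at least
$$\psi^2y^2+(1-\psi^2y^2/2)^2\ge1.$$
The relative motions of $(i,c)$ and $(d,j)$ are unchanged. Robots $c$ and $d$ are far apart before time $1/2$. Afterward, the deviations are constant and satisfy every link inequality, so $n\cdot(p_c(t)-p_d(t))\ge1$. Thus $\alpha\le Cy$.

### C. A Safe Motion Gives a Coloring

Suppose that a safe motion has accelerations at most $1/100$. Apply the argument for (6) to the three pairs of a link. At three times within $O(N\theta)$ of $1$, respectively, it gives
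$$\nu_+\cdot(\delta_i-\delta_c)\ge0,\qquad n\cdot(\delta_c-\delta_d)\ge\gamma,\qquad\nu_-\cdot(\delta_d-\delta_j)\ge0.$$
Since $\nu_\pm=n+O(N\theta)$, adding these inequalities shows that each link inequality holds up to an error $O(N\theta)=o(y^2)$.

Write $\delta_i(1)-\delta_o(1)=(X_i,Y_i)$. The vertex links give $Y_v=o(y^2)$ and place all the $X_v$ in one interval of length $(2+o(1))y$. For an edge $vw$, put
$$h=Y_{s'}-Y_s,\qquad\Delta=|X_s-X_{s'}|,\qquad E=|X_{s'}-X_v|+|X_w-X_s|.$$
The edge links give
$$4h\ge3E+(2-o(1))y^2.$$
The acceleration bound gives $h,\Delta\le1/100$. Separation of $s$ and $s'$ at time $1$ gives $\Delta^2\ge2h-h^2\ge1.99h$.

It follows that $\Delta\ge0.99y$ and $E\le\Delta^2\le\Delta/100$. Hence $|X_v-X_w|\ge\Delta-E\ge0.9y$. Dividing the interval that contains the $X_v$ into three equal parts now gives a proper coloring. Therefore $\alpha\ge1/100$ whenever the graph is not 3-colorable. ∎
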